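\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_p}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cno}{C_{\sf no}}
\DeclareMathOperator{\codim}{codim}

\title{Polynomial Net Feedback Gain in Almost All Fully Connected Two-way Interference Channels over a Fixed Odd Prime Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ transmitter-receiver pairs that share a static, fully connected linear interference channel (IC) over a fixed odd prime field. Feedback has to cross the same channel in reverse, and every slot it occupies is lost to forward transmission. Without feedback, we prove that the sum capacity of every such channel is $K^{o(1)}$ as $K\to\infty$, even with nonlinear codes of unbounded length. With feedback, and with all of its slots charged, all but an exponentially small fraction of these channels have sum capacity of order at least $\sqrt K$. The \emph{net} gain of feedback is therefore a factor of at least $K^{1/2-o(1)}$ for a typical channel. For symmetric channels with distinct direct and cross gains the factor is $K^{1-o(1)}$, which is the largest possible exponent, and one backward slot in every $2K+1$ suffices. The outer bound rests on the entropic polynomial Freiman--Ruzsa theorem.
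\end{abstract}

\section{Introduction}

Feedback can raise the capacity of an interference channel (IC) by an unbounded amount~\cite{SuhTse}. In a wireless system, however, it occupies resources that could have carried data, and a designer needs to know whether anything is left of the gain once those resources are paid for. For two users with feedback over bit pipes, nothing is left~\cite{Vahid}. Suh, Wang and Tse~\cite{SWT} let the feedback cross a backward IC instead, and found deterministic channels in which it does earn more than it costs.

The gain in~\cite{SWT} is obtained by pairing a forward IC with a backward IC whose interference level is suitably different. When the two ICs are the same and interference is strong, there is no net gain~\cite{Sahai}. With many pairs and generic gains, interaction adds no degrees of freedom~\cite{ChengDoF}. These results leave the impression that net feedback gain needs a favorable mismatch between the two directions. This raises a question: in a large network whose gains are not tuned in any way, and whose backward channel is just the reciprocal of the forward one, does feedback pay for itself?

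We show that it does, by a factor that is polynomial in the number $K$ of pairs, for static fully connected linear ICs over a fixed odd prime field. For almost all such channels, the net gain is a factor of at least $K^{1/2-o(1)}$. It remains polynomial when only a fraction $K^{-1+\gamma}$ of the slots is used for feedback, for any fixed $\gamma\in(0,1]$. For symmetric channels with distinct direct and cross gains, the factor is $K^{1-o(1)}$, and no channel in the class has a larger exponent.

The difficulty lies in the baseline. To certify a net gain one has to rule out every nonfeedback code, and interference alignment gives nonfeedback rates that are linear in $K$ in closely related models~\cite{Ergodic,Motahari}. Our main technical result is that the nonfeedback sum capacity of \emph{every} fully connected IC over a fixed prime field is $K^{o(1)}$. For any code we find a single subspace with two properties. Most codewords carry very little information outside it, and at every receiver the interference fills it almost completely.

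{\bf Related Work:}
Suh, Cho and Tse~\cite{SCT} improved the two-pair schemes of~\cite{SWT}, and in some regimes attained the perfect-feedback sum capacities in both directions. Free feedback in the symmetric $K$-user IC was studied in~\cite{Mohajer}. Our schemes adapt known ideas. One uses interference neutralization by many relays~\cite{Rankov,Dana}. The other builds on the three-phase scheme of Geng, Kannan and Viswanath~\cite{Geng} for diagonal-plus-rank-one channels, and lowers its share of backward slots from $1/3$ to $1/(2K+1)$.

On the converse side, Krishnamurthy and Jafar~\cite{KJ} observed that \emph{linear} alignment collapses over prime fields. Etkin and Ordentlich~\cite{EO} used sumset inequalities to show that Gaussian ICs with nonzero rational gains have strictly fewer than $K/2$ degrees of freedom for $K\geq3$. The scaling question for a single channel realization was posed, in the Gaussian model, in~\cite{KNG}. For the channels considered here, we know of no earlier bound that is sublinear in $K$ and covers nonlinear codes. Our proof uses the theorem of Gowers, Green, Manners and Tao~\cite{GGMT2} and an array construction from their argument. One step, Claim~\ref{cl:two}(a), is the $\F$ version of a theorem of Cohen and Zakharov~\cite{CZ}. We prove it together with a dual statement that we also need.

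\section{Model}

Let $p$ be a prime and $K\geq2$. Transmitter $k$ has a message $W_k$ for receiver $k$, $k=1,\dots,K$. The messages are independent and uniform. The gain matrix $\G=(g_{kj})\in\F^{K\times K}$ is constant and known to all nodes. It is \emph{fully connected} if no entry is zero. It is \emph{symmetric} if it is fully connected, all direct gains $g_{kk}$ are equal, and all cross gains are equal.

Each of $N$ slots is either a forward slot or a backward slot. The schedule is part of the code and does not depend on the messages. In the two kinds of slots we have, respectively,
\begin{align*}
Y_k=\sum_{j=1}^K g_{kj}X_j,\qquad \tilde Y_j=\sum_{k=1}^K g_{kj}\tilde X_k .
\end{align*}
Transmitter $j$ sends $X_j\in\F$ and hears $\tilde Y_j$. Receiver $k$ hears $Y_k$ and sends $\tilde X_k\in\F$. Thus the backward IC has the gain matrix $\G^T$. A transmitter's input is any function of its message and its past outputs, and a receiver's input is any function of its past outputs. A silent node sends $0$.

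Entropies are in base $p$, and the rate of message $k$ is $R_k=H(W_k)/N$. Note that $N$ counts the slots of both kinds. Let $C(\lambda)$ be the supremum of the sum rates achievable with vanishing error probability and at most $\lambda N$ backward slots. The nonfeedback sum capacity is $\Cno(\G)=C(0)$. For fully connected $\G$ it is at least $1$, by time division.

Without interaction, backward slots can only carry independent backward messages. However the slots are divided, the total rate of the two directions is then at most the larger of $\Cno(\G)$ and $\Cno(\G^T)$. We therefore define the \emph{net feedback gain} as the factor
\begin{align*}
\Gamma(\lambda)=\frac{C(\lambda)}{\max\{\Cno(\G),\Cno(\G^T)\}} .
\end{align*}

\section{Main Results}

\begin{theorem}[Achievability]\label{thm:ach}
Let $p$ be an odd prime.

(i) If $\G$ is symmetric and its direct and cross gains differ, then
\begin{align*}
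C(\lambda)\geq K(K-1)\min\Big\{\lambda,\frac1{2K+1}\Big\}.
\end{align*}

(ii) All but a fraction at most $K^3e^{-K/25}$ of the fully connected matrices $\G$ satisfy
\begin{align*}
C(\lambda)\geq\frac1{27}\sqrt{\frac{\lambda K}{\ln p}}\qquad\text{for every }\lambda\in[0,1].
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]\label{thm:outer}
For every prime $p$ and every $\epsilon>0$ there is $K_0=K_0(p,\epsilon)$ such that every fully connected $\G$ with $K\geq K_0$ satisfies
\begin{align}\label{eq:main}
\Cno(\G)\leq K^{\epsilon}.
\end{align}
Moreover, for every $K\geq2$, every fully connected $\G$ and every $\lambda$,
\begin{align}\label{eq:half}
C(\lambda)\leq K/2 .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:outer}.
\end{IEEEproof}

\begin{theorem}[Net Gain]\label{thm:net}
Fix an odd prime $p$ and $\epsilon>0$, and let $K$ be sufficiently large in terms of $p$ and $\epsilon$.

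(i) If $\G$ is symmetric, its direct and cross gains differ, and $\lambda\geq1/(2K+1)$, then
\begin{align*}
\frac K2-\frac34\leq C(\lambda)\leq\frac K2,\qquad K^{1-\epsilon}\leq\Gamma(\lambda)\leq\frac K2 .
\end{align*}

(ii) All but a fraction at most $K^3e^{-K/25}$ of the fully connected matrices $\G$ satisfy
\begin{align*}
\Gamma(\lambda)\geq\sqrt\lambda\,K^{1/2-\epsilon}\qquad\text{for every }\lambda\in[0,1].
\end{align*}
\end{theorem}
\begin{IEEEproof}
Apply \eqref{eq:main} with $\epsilon/2$ to both $\G$ and $\G^T$. Then use Theorem~\ref{thm:ach}, the bound \eqref{eq:half}, and $K(K-1)/(2K+1)\geq K/2-3/4$.
\end{IEEEproof}

{\bf The Value of a Backward Slot:}
As in~\cite{SWT}, we can compare the two uses of the backward IC directly. Consider the channel over $\mathbb F_3$ with direct gains $2$ and cross gains $1$. If backward slots carry their own messages without interaction, each of them delivers $K^{o(1)}$ symbols. If one slot in $2K+1$ carries feedback instead, the forward sum rate rises from $K^{o(1)}$ to about $K/2$. Each backward slot is then worth $(1-o(1))K^2$ forward symbols.

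\section{Proof of Achievability}\label{sec:ach}

Both schemes repeat a frame that contains a single backward slot.

\subsection{Type I: Symmetric Channels}

Let the cross gain be $b\neq0$ and the direct gain be $b+c\neq0$, where $c\neq0$. The frame has three stages.

The first stage has $K$ forward slots. In slot $t$, transmitter $t$ is silent and every other transmitter $j$ sends a fresh symbol $w_{jt}$. Put $w_{tt}=0$ and $S_t=\sum_jw_{jt}$. Receiver $k$ hears $bS_t+cw_{kt}$. In particular, receiver $t$ learns $S_t$.

The second stage is one backward slot, in which every receiver $t$ sends $S_t$. Transmitter $t$ hears $u_t=b\sigma+cS_t$, where $\sigma=S_1+\dots+S_K$.

The third stage has $K$ forward slots. In slot $t$, transmitter $t$ alone sends $u_t$, so every receiver learns $u_1,\dots,u_K$. Receiver $k$ finds $\sigma$ from $u_k$ and $S_k$. It then finds every $S_t$, and hence every $w_{kt}$.

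The frame delivers $K(K-1)$ symbols in $2K+1$ slots. Running $\lfloor N\min\{\lambda,1/(2K+1)\}\rfloor$ frames proves Theorem~\ref{thm:ach}(i).

\begin{remark}[Side Information at the Receivers]
The transmitters never resolve the interference in the backward slot. They pass it on, and the receivers remove it with what they already know. This is why that slot can convey $K$ useful symbols over an IC whose own sum capacity is $K^{o(1)}$. In the schemes of~\cite{SWT}, the corresponding side information is used at the transmitters.
\end{remark}

\subsection{Type II: Typical Channels}

Let the entries of $\G$ be independent and uniform on $\F\setminus\{0\}$. Put $c_0=1/(20\ln p)$ and $\ell=\lfloor\sqrt{c_0\lambda K}\rfloor$. If $\ell=0$, the claimed rate is below $1$ and time division achieves it. Otherwise put $T=\lfloor1/\lambda\rfloor$ and $M=T\ell$, so that $\ell M\leq c_0K\leq K/20$. Fix disjoint index sets $\mathcal A,\mathcal B,\mathcal D$ with $|\mathcal A|=|\mathcal B|=J:=\lfloor K/3\rfloor$ and $|\mathcal D|=M$. Split $\mathcal D$ into batches $\mathcal D_1,\dots,\mathcal D_T$ of size $\ell$. The pairs in $\mathcal D$ communicate, and the receivers in $\mathcal B$ and the transmitters in $\mathcal A$ help them.

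In one forward slot, the transmitters in $\mathcal D$ send a vector $w\in\F^M$ of fresh symbols. The receivers in $\mathcal B$ hear $\G_{\mathcal{BD}}w$, and send it back unchanged in one backward slot. Transmitter $s\in\mathcal A$ then holds $u_s=v_s^T\G_{\mathcal{BD}}w$, where $v_s=(g_{ks})_{k\in\mathcal B}$. There follow $T$ forward slots. In the $t$-th of these, transmitter $s\in\mathcal A$ sends $d_{st}u_s$. With $f_{st}=(g_{ks})_{k\in\mathcal D_t}$, the receivers in $\mathcal D_t$ hear
\begin{align*}
\Big(\sum_{s\in\mathcal A}d_{st}\,f_{st}v_s^T\G_{\mathcal{BD}}\Big)w .
\end{align*}
Suppose that for each $t$ the matrices $f_{st}v_s^T\G_{\mathcal{BD}}$, $s\in\mathcal A$, span $\F^{\ell\times M}$. Then the scalars $d_{st}$ can be chosen so that each receiver in $\mathcal D_t$ hears exactly its own symbol. The share of backward slots is $1/(T+2)\leq\lambda$, and the sum rate is
\begin{align*}
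\frac{T\ell}{T+2}\geq\frac\ell3\geq\frac{\sqrt{c_0\lambda K}}6\geq\frac1{27}\sqrt{\frac{\lambda K}{\ln p}} .
\end{align*}

It remains to check the spanning condition. A nonzero linear form in the entries of $\G$ vanishes with probability at most $1/(p-1)\leq1/2$. Hence $\G_{\mathcal{BD}}$ has rank $M$, except with probability at most $p^M2^{-J}$. Condition on such a block. Spanning fails for batch $t$ only if some nonzero $\Theta\in\F^{\ell\times M}$ satisfies $f_{st}^T\Theta\,\G_{\mathcal{BD}}^Tv_s=0$ for all $s\in\mathcal A$. The matrix $\Theta\,\G_{\mathcal{BD}}^T$ is nonzero, and the vectors $f_{st}$ and $v_s$ are independent of each other and of $\G_{\mathcal{BD}}$. So the $J$ equations hold independently, each with probability at most $3/4$. The failure probability is therefore at most
\begin{align*}
p^M2^{-J}+Tp^{\ell M}(3/4)^J\leq(T+1)e^{K/20}(3/4)^J\leq Ke^{-K/25}.
\end{align*}
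A union bound over the at most $K^2$ values of $(T,\ell)$ proves Theorem~\ref{thm:ach}(ii).

\section{Proof of Outer Bound}\label{sec:outer}

The bound \eqref{eq:half} is a standard two-user argument, and we give it first. The rest of the section proves \eqref{eq:main}.

\subsection{Proof of \eqref{eq:half}}

Fix $j\neq k$, and give receiver $k$ all messages except $W_j$ and $W_k$. After decoding $W_k$, it can reconstruct every signal in the network, slot by slot. In a backward slot, all inputs are functions of past signals. In a forward slot, all inputs except $X_j$ are functions of known messages and past signals, and $X_j$ follows from $Y_k$ because $g_{kj}\neq0$. So receiver $k$ can also decode $W_j$. It hears at most $N$ symbols, and Fano's inequality gives $R_j+R_k\leq1$. Averaging over all pairs gives \eqref{eq:half}.

\subsection{Proof of \eqref{eq:main}}

Throughout, $E$ is a finite-dimensional vector space over $\F$, $n=\dim E$, and all random variables take finitely many values. For $X\in E$ and a subspace $U\subseteq E$, we write $X/U$ for the image of $X$ in the quotient $E/U$.

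Consider a nonfeedback code of length $N$. Now $X_j,Y_j\in\F^N$ denote whole sequences, and $X_1,\dots,X_K$ are independent. Put $\Lambda=K^{\epsilon/2}+1$, and choose a subspace $V\subseteq\F^N$ that minimizes
\begin{align*}
\sum_{j=1}^KH(X_j/V)+\Lambda\dim V .
\end{align*}
Let $Z_j=X_j/V$ and $Z=(Z_1,\dots,Z_K)$. Comparing $V$ with $\F^N$ gives
\begin{align}\label{eq:outside}
\sum_jH(Z_j)\leq\Lambda N .
\end{align}
Comparing $V$ with a subspace $U\subseteq V$ gives $\sum_jH(X_j/U\mid Z_j)\geq\Lambda\dim(V/U)$. Each term is at most $\dim(V/U)$, and it is unchanged when $X_j$ is multiplied by a nonzero scalar. Hence, for every $k$,
\begin{align}\label{eq:inside}
\sum_{j\neq k}H\big((g_{kj}X_j)/U\mid Z_j\big)\geq K^{\epsilon/2}\dim(V/U)\qquad\text{for all }U\subseteq V .
\end{align}
By Fano's inequality, with $\epsilon_N\to0$,
\begin{align*}
N(R_k-\epsilon_N)&\leq I(X_k;Y_k,Z)\overset{(a)}{=}H(Z_k)+I(X_k;Y_k\mid Z)\\
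&\overset{(b)}{\leq}H(Z_k)+\dim V-H\Big(\sum_{j\neq k}g_{kj}X_j\Bigm|Z\Big)\overset{(c)}{\leq}H(Z_k)+\frac{2N}K .
\end{align*}
Step $(a)$ uses the independence of the inputs. Step $(b)$ holds because, given $Z$, the inputs are still independent and $Y_k$ lies in a known coset of $V$. For step $(c)$, translate each $X_j$ into $V$ by a function of $Z_j$, and apply Claim~\ref{cl:mix} below with $E=V$ and $\gamma=\epsilon/2$. Its hypothesis is \eqref{eq:inside}. Summing over $k$ and using \eqref{eq:outside}, we obtain $\Cno(\G)\leq K^{\epsilon/2}+3$. This is at most $K^\epsilon$ for large $K$.

\begin{claim}[Mixing]\label{cl:mix}
Let $\gamma>0$, and let $K$ be sufficiently large in terms of $p$ and $\gamma$ only. Let $(X_j,Z_j)$ be at most $K$ independent pairs, with $X_j\in E$, such that
\begin{align*}
\sum_jH(X_j/U\mid Z_j)\geq K^\gamma\codim U\qquad\text{for all subspaces }U\subseteq E .
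\end{align*}
Then $H\big(\sum_jX_j\mid(Z_j)_j\big)\geq(1-2/K)\,n$.
\end{claim}

To prove this, we divide the summands into $K^{o(1)}$ groups that each inherit a form of the hypothesis (Claim~\ref{cl:sample}). We then add them along a binary tree and follow the growth of entropy (Claim~\ref{cl:grow}).

\subsection{Dividing the Summands}

Call $f$ a \emph{profile} if there is a distribution of $X\in E$ with $f(U)=H(X/U)$ for all subspaces $U$. The zero function is a profile. Every profile satisfies $f(E)=0$, is submodular in the sense that $f(U\cap U')+f(U+U')\leq f(U)+f(U')$, and obeys
\begin{align}\label{eq:lip}
0\leq f(U)-f(U')\leq\codim U-\codim U'\qquad\text{for }U\subseteq U' .
\end{align}

\begin{claim}\label{cl:sample}
Let $\tau\geq1$ be an integer, and let $f_j$ be finitely many independent random profiles with $\sum_j\Ex f_j(U)\geq2\tau\codim U$ for all $U$. Then there is a random variable $\xi\geq0$ with $\Ex\xi\leq2^{1-\tau}n$ such that $\sum_jf_j(U)\geq\codim U-\xi$ for all $U$ simultaneously.
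\end{claim}
\begin{IEEEproof}
The minimizers of a submodular function are closed under intersection, so there is a smallest one. Let $\phi,\phi'$ be submodular, with smallest minimizers $U,U'$, and suppose that $\phi'-\phi$ is nondecreasing under inclusion. Then
\begin{align*}
\phi'(U\cap U')-\phi'(U')\leq\phi(U\cap U')-\phi(U')\leq\phi(U)-\phi(U+U')\leq0 ,
\end{align*}
and so $U'\subseteq U$. This is the usual comparison principle for submodular minimization~\cite{Topkis}.

Put $F=\sum_jf_j$. Let $U_t$ be the smallest minimizer of $F-t\codim$, and let $U_t^j$ be that of $F-f_j-t\codim$. By \eqref{eq:lip} and the comparison principle,
\begin{align*}
U_t\subseteq U^j_{t-1}\subseteq U_{t-1}.
\end{align*}
Write $\bar f_j=\Ex f_j$. Then
\begin{align*}
t\,\Ex\codim U_t\overset{(a)}{\geq}\Ex\sum_jf_j(U_t)\geq\Ex\sum_jf_j(U^j_{t-1})\overset{(b)}{=}\Ex\sum_j\bar f_j(U^j_{t-1})\geq\Ex\sum_j\bar f_j(U_{t-1})\geq2\tau\,\Ex\codim U_{t-1}.
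\end{align*}
Step $(a)$ compares $U_t$ with $E$, and step $(b)$ holds because $U^j_{t-1}$ is independent of $f_j$. Using this for $t=2,\dots,\tau$ gives $\Ex\codim U_1\leq2^{1-\tau}n$. Take $\xi=\codim U_1$. For every $U$ we have $F(U)-\codim U\geq F(U_1)-\codim U_1\geq-\xi$.
\end{IEEEproof}

\subsection{Growth of Entropy under Addition}

Define the \emph{deficiency} of $X$ along $U$, and its total deficiency, by
\begin{align*}
D(X;U)=\dim U-H(X\mid X/U),\qquad D(X)=n-H(X).
\end{align*}
Both are nonnegative, and $D(X)=D(X/U)+D(X;U)$, where $D(X/U)$ is computed in $E/U$. For independent $X,Y$, define their \emph{overlap} as $s(X,Y)=H(X)+H(Y)-H(X+Y)\geq0$.

The Ruzsa distance is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. The entropic polynomial Freiman--Ruzsa theorem~\cite[Theorem~1.3]{GGMT2} says that for any $X,Y\in E$ there is a subspace $U$ whose uniform distribution is at distance $O(p^3)\,d[X;Y]$ from $X$. That distance equals $\frac12(H(X/U)+D(X;U))$. So there is a constant $C_p\geq1$, depending only on $p$, such that for any $X,Y\in E$ some subspace $U$ satisfies
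\begin{align}\label{eq:pfr}
H(X/U)+D(X;U)\leq C_p\,d[X;Y].
\end{align}

This will give growth by a constant factor at each level of the tree. To lose only $K^{o(1)}$ in total, we need more at the two ends of the range. Small entropies must nearly double, and small deficiencies must shrink by an arbitrarily large factor. The next claim supplies both.

\begin{claim}\label{cl:two}
For every $\eta>0$ there is $L=L(p,\eta)\geq1$ such that the following hold for all $E$ and all independent $X,Y\in E$.

(a) With $h=H(X)+H(Y)$, some subspace $V$ has $\dim V\leq Lh$ and $s(X/V,Y/V)\leq\eta h$.

(b) With $h=D(X)+D(Y)$, some subspace $V$ has $\codim V\leq Lh$ and $D(X+Y;V)\leq\eta h$.
\end{claim}
\begin{IEEEproof}
See Appendix~\ref{app}. Part (a) for $p=2$ is due to~\cite{CZ}. Its extension to $\F$ is noted in~\cite{Energy}, where it is also iterated along a binary tree.
\end{IEEEproof}

For $\mu\in[0,1]$ and $\xi\geq0$, call $X$ \emph{$(\mu,\xi)$-spread} if $H(X/U)\geq\mu\codim U-\xi$ for all subspaces $U$.

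\begin{claim}\label{cl:grow}
Let $0<\eta\leq1/8$, $L=L(p,\eta)$, $c=\eta/L$ and $\beta=1/(C_p+1)$.

(a) If at most $2^t$ independent variables satisfy $\sum_jH(X_j/U)\geq\codim U-\xi$ for all $U$, then their sum is $(c(1+4\eta)^{-t},\xi)$-spread.

(b) If $X,Y$ are independent and $(\mu,\xi)$-spread, then $X+Y$ is $(\mu+\beta\mu(1-\mu),2\xi)$-spread.

(c) If $X,Y$ are independent and $(1-\nu,\xi)$-spread with $\nu\leq c$, then $X+Y$ is $(1-4\eta\nu,2\xi)$-spread.
\end{claim}
\begin{IEEEproof}
Each hypothesis passes to quotients of $E$. So it suffices to check each conclusion at $U=\{0\}$.

(a) Since $H(X)+H(Y)\leq2H(X+Y)$ for independent $X,Y$, Claim~\ref{cl:two}(a) gives a subspace $V_0$ with
\begin{align}\label{eq:step}
H(X/V_0)+H(Y/V_0)+c\dim V_0\leq(1+4\eta)H(X+Y).
\end{align}
Pad the list with zeros to $2^t$ summands. We show by induction on $t$ that some $V$ satisfies
\begin{align}\label{eq:tree}
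\sum_jH(X_j/V)+c\dim V\leq(1+4\eta)^tH\Big(\sum_jX_j\Big).
\end{align}
For $t=0$ take $V=\{0\}$. Otherwise apply \eqref{eq:step} to the sums $X,Y$ of the two halves. Apply the induction hypothesis to each half in $E/V_0$, obtaining $V_1,V_2\supseteq V_0$. For $V=V_1+V_2$, the left side of \eqref{eq:tree} is at most $(1+4\eta)^{t-1}(H(X/V_0)+H(Y/V_0))+c\dim V_0$, and \eqref{eq:step} completes the induction. Finally, the left side of \eqref{eq:tree} is at least $\codim V-\xi+c\dim V\geq cn-\xi$.

(b) Put $u=H(X+Y)-\mu n+\xi\geq0$. Then $d[X;-Y]\leq u$, so \eqref{eq:pfr} gives $U$ with $H(X/U)+D(X;U)\leq C_pu$. Also $\dim U\leq D(X;U)+H(X)\leq D(X;U)+\mu n+u$. Hence
\begin{align*}
H(X/U)\geq\mu(n-\dim U)-\xi\geq\mu(1-\mu)n-D(X;U)-u-\xi .
\end{align*}
It follows that $(C_p+1)u\geq\mu(1-\mu)n-\xi$, which gives the conclusion.

(c) Here $h=D(X)+D(Y)\leq2\nu n+2\xi$. With $V$ from Claim~\ref{cl:two}(b),
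\begin{align*}
D(X+Y)\leq D(X/V)+D(X+Y;V)\leq\nu Lh+\xi+\eta h\leq2\eta h+\xi\leq4\eta\nu n+2\xi .
\end{align*}
\end{IEEEproof}

\subsection{Proof of Claim~\ref{cl:mix}}

Let $t=\lceil\log_2K\rceil$ and $\mu_0=c(1+4\eta)^{-t}$, with $\eta\leq1/8$ to be chosen. Start with independent $(\mu_0,\xi)$-spread variables and add them in pairs, level by level. Below, $O(1)$ depends only on $p$ and $\eta$.

While $\mu\leq1/2$, each level multiplies $\mu$ by at least $1+\beta/2\geq e^{\beta/4}$, by Claim~\ref{cl:grow}(b). So $\mu>1/2$ after at most $16\eta t/\beta+O(1)$ levels. From then on each level multiplies $1-\mu$ by at most $1-\beta/2$, and $O(1)$ more levels give $1-\mu\leq c$. By Claim~\ref{cl:grow}(c), another $\lceil t/\log_2\frac1{4\eta}\rceil$ levels give $1-\mu\leq1/K$. The total number of levels is
\begin{align*}
q\leq\Big(\frac{16\eta}\beta+\frac1{\log_2\frac1{4\eta}}\Big)t+O(1).
\end{align*}
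Choose $\eta$ so that the bracket is at most $\gamma/4$. For large $K$ we then have $M:=2^q\leq K^{\gamma/2}$. We have shown that a sum of $M$ independent $(\mu_0,\xi)$-spread variables is $(1-1/K,M\xi)$-spread, for every $\xi\geq0$.

Now assign each index $j$ to one of $M$ groups, uniformly and independently of everything else. For a given group, let $f_j(U)=H(X_j/U\mid Z_j=z_j)$ if $j$ belongs to the group and $Z_j=z_j$, and let $f_j=0$ if $j$ does not belong to it. These random profiles are independent, and $\sum_j\Ex f_j(U)\geq K^{\gamma/2}\codim U$. Apply Claim~\ref{cl:sample} to each group with $\tau=\lfloor K^{\gamma/2}/2\rfloor$, and let $\xi$ be the sum of the $M$ resulting variables. Then $\Ex\xi\leq M2^{1-\tau}n$.

Condition on the assignment and on all the $Z_j$. This fixes $\xi$ and leaves the $X_j$ independent. By Claim~\ref{cl:grow}(a), each group sum is $(\mu_0,\xi)$-spread. The total sum therefore has entropy at least $(1-1/K)n-M\xi$. Averaging gives
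\begin{align*}
H\Big(\sum_jX_j\Bigm|(Z_j)_j\Big)\geq\Big(1-\frac1K-M^22^{1-\tau}\Big)n\geq\Big(1-\frac2K\Big)n
\end{align*}
for large $K$. This proves Claim~\ref{cl:mix}, and with it Theorem~\ref{thm:outer}.

\section{Two-way IC with $2K$ Messages}

Suppose that receiver $k$ also has an independent message for transmitter $k$, and that $p$ is a fixed odd prime. Without interaction, the forward and backward sum rates of a fully connected channel add up to $K^{o(1)}$ at most, by Theorem~\ref{thm:outer}.

With interaction, we can give half of the slots to each direction and apply Theorem~\ref{thm:ach} with $\lambda=1$ to $\G$ and to $\G^T$. For all but a fraction $2K^3e^{-K/25}$ of the fully connected channels, both directions then achieve the sum rate $\frac1{54}\sqrt{K/\ln p}$ simultaneously. For symmetric channels with distinct direct and cross gains, both achieve $K/4-3/8$. So both directions gain a polynomial factor at once. No slot mixes forward and backward messages, so this needs only \emph{weak} interaction in the sense of~\cite{SWT}.

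\section{Discussion}

\subsection{Scope of the Results}

The bound \eqref{eq:main} needs its assumptions on the channel. Without full connectivity, $\G$ could be diagonal. Primality ensures that the subgroups produced by~\cite{GGMT2} are invariant under the gains. Over $\mathbb F_{p^2}$, with cross gains $1$ and a direct gain outside $\F$, inputs from $\F$ give every pair half of its interference-free rate without feedback.

Two things are not determined here. Our proof uses a compactness step and gives no explicit value of $K_0(p,\epsilon)$. For typical channels, we locate the exponent of $\Gamma(1)$ only between $1/2$ and $1$.

\subsection{Binary and Gaussian Channels}

We do not know whether a typical Gaussian IC at fixed signal-to-noise ratio has a polynomial net gain. A specially chosen topology does have one, both in the binary model of~\cite{ADT} and, at sufficient power, in the Gaussian model. Let $g_{kj}=0$ for $j\in\{k+1,k+2\}$, and let $g_{kj}=1$ otherwise. Without feedback, reveal $X_{k+1},\dots,X_K$ to receiver $k$. This gives
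\begin{align*}
N(R_k-\epsilon_N)\leq H(X_1+\dots+X_k)-H(X_1+\dots+X_{k-1}).
\end{align*}
The sum telescopes, so $\Cno(\G)=1$. Reversing the order gives $\Cno(\G^T)=1$.

With feedback, receiver $K$ hears the sum of all inputs. It sends this sum to transmitter $1$, which broadcasts it. After these three slots, each receiver $k$ knows $X_{k+1}+X_{k+2}$, where absent inputs count as $0$. In the same way, three slots give each transmitter $j$ the value $\tilde X_{j-1}+\tilde X_{j-2}$. For all even $k<K$ at once, a symbol can therefore pass from transmitter $k$ to receiver $k-1$, then to transmitter $k+1$, and then to receiver $k$. Hence $\Gamma(1)\geq\lfloor(K-1)/2\rfloor/9$.

Now use the same gains in a real Gaussian channel with unit noise and power $P$ at every node. The telescoping bound becomes $\frac12\log_2(1+KP)$ bits. Compute-and-forward~\cite{CF} lets each node decode its integer combination at any rate below $\frac12\log_2P$, so the nine-slot scheme runs at that rate. The net gain is thus of order at least $K$ when $P\geq K$.

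\section{Conclusion}

For static, fully connected, reciprocal ICs over a fixed odd prime field, net feedback gain is typical and grows polynomially with the number of pairs. Independent inputs cannot keep their interference from filling the space that carries the data, so every nonfeedback code has sum rate at most $K^{o(1)}$. Feedback makes the inputs dependent, and a vanishing share of the slots is enough to escape this limit. Three problems remain: (1) finding the exact exponent of the gain for typical channels; (2) making the nonfeedback bound quantitative; (3) proving an analogue for typical Gaussian channels.

\appendices

\section{Proof of Claim~\ref{cl:two}}\label{app}

We first prove a statement about abstract rank functions. Both parts of Claim~\ref{cl:two} follow from it, one by using entropy as the rank and the other by using deficiency.

\subsection{Rank Functions}

Let $\F^\infty$ be the space of finitely supported sequences, with basis $\mathbf e_1,\mathbf e_2,\dots$. A \emph{rank function} is a real function $r$ on its finite-dimensional subspaces with the following properties.
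\begin{enumerate}
\item[(R1)] $r(\{0\})=0$, $r$ is nondecreasing, and $r(A+B)+r(A\cap B)\leq r(A)+r(B)$.
\item[(R2)] $r$ is invariant under permutations of the coordinates.
\item[(R3)] $r(A+B)=r(A)+r(B)$ whenever $A$ and $B$ have disjoint supports.
\end{enumerate}
Write $r(v)$ for the value on the span of a vector $v$. Put $r(A|B)=r(A+B)-r(B)$ and $I_r(A;B|C)=r(A|C)-r(A|B+C)$. By (R1), these obey the Shannon inequalities.

Let $A$ be supported on a finite set $\mathcal I$, and let $\Phi$ be a space of $\F$-valued functions on a finite set $\Omega$. We regard $A\otimes\Phi\subseteq\F^{\mathcal I\times\Omega}$ as a subspace of $\F^\infty$. By (R2), the labeling of the coordinates does not matter. Let $P$ be the space of all functions $\F\to\F$, and let $\one\subseteq P$ be the constants. For $B\subseteq A$, define
\begin{align}\label{eq:chi}
\chi(A|B)=p\,r(A|B)-r(A\otimes\one\mid B\otimes P)=r(A\otimes P\mid A\otimes\one+B\otimes P).
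\end{align}
This is the rank lost when $p$ independent copies of $(A|B)$ are replaced by their sum. Clearly $0\leq\chi(A|B)\leq p\,r(A|B)$. For $C\subseteq B\subseteq A$, the chain rule gives
\begin{align}\label{eq:fibre}
\chi(A|B)+\chi(B|C)-\chi(A|C)=I_r(A\otimes\one;B\otimes P\mid B\otimes\one+C\otimes P).
\end{align}

A \emph{triangle} $(A_0;A_1,A_2,A_3)$ consists of subspaces such that any two of $A_1,A_2,A_3$ have intersection $A_0$ and have the same sum $A_*$. Its \emph{defect} is $\delta=\sum_{1\leq i<j\leq3}I_r(A_i;A_j|A_0)$.

\begin{claim}\label{cl:rank}
Let $r$ be a rank function. Suppose that there is a constant $C'$ such that $\chi(A_1|A_0)\leq C'\delta$ for every triangle. Then $r(\mathbf e_1+\mathbf e_2)=2r(\mathbf e_1)$.
\end{claim}
\begin{IEEEproof}
We may assume that $r$ is not identically zero. Let $\kappa\leq p$ be the supremum of $\chi(A|B)/r(A|B)$ over all $B\subseteq A$ with $r(A|B)>0$. It suffices to show that $\kappa=0$, since then
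\begin{align*}
p\,r(\mathbf e_1)=r(\mathbf e_1+\dots+\mathbf e_p)\leq r(\mathbf e_1+\mathbf e_2)+(p-2)r(\mathbf e_1)\leq p\,r(\mathbf e_1).
\end{align*}
Put $\Delta(A|B)=\kappa\,r(A|B)-\chi(A|B)\geq0$. By \eqref{eq:fibre},
\begin{align}\label{eq:super}
\Delta(A|C)=\Delta(A|B)+\Delta(B|C)+I_r(A\otimes\one;B\otimes P\mid B\otimes\one+C\otimes P),
\end{align}
and every term is nonnegative. Given $\zeta>0$, fix $B\subseteq A$ with $\rho:=r(A|B)>0$ and $\Delta(A|B)\leq\zeta\rho$.

Following~\cite{GGMT2}, we use a $p\times p$ array of copies. Identify $P\otimes P$ with the functions of $(x,y)\in\F^2$. For a subspace $\Phi\subseteq P\otimes P$, put $[\Phi]=A\otimes\Phi+B\otimes P\otimes P$. Let $\Phi_0$ be the constants. For $z\in\{x,y,x+y\}$, let $\Phi_z$ be the span of $1$ and $z$, and let $\Psi_z\supseteq\Phi_z$ be the space of all functions of $z$.

Apply \eqref{eq:super} to the chain $B\otimes P\subseteq A\otimes\one+B\otimes P\subseteq A\otimes P$. With (R2) and (R3), this gives
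\begin{align*}
I_r([\Psi_x];[\Psi_y]\mid[\Phi_0])\leq\Delta(A\otimes P\mid B\otimes P)=p\,\Delta(A|B)\leq p\zeta\rho .
\end{align*}
An invertible linear change of $(x,y)$ permutes the array, so the same bound holds for any two of $x$, $y$ and $x+y$. Thus $([\Phi_0];[\Phi_x],[\Phi_y],[\Phi_{x+y}])$ is a triangle with defect at most $3p\zeta\rho$. Also, by \eqref{eq:super},
\begin{align*}
\Delta([\Phi_x]\mid[\Phi_0])\leq\Delta([P\otimes P]\mid[\{0\}])=p^2\Delta(A|B)\leq p^2\zeta\rho .
\end{align*}
Adding the hypothesis for this triangle, we get
\begin{align}\label{eq:upper}
\kappa\,r([\Phi_x]\mid[\Phi_0])\leq(3pC'+p^2)\zeta\rho .
\end{align}

We now bound the same rank from below. Let $\sigma_t=r(A\otimes\one_t\mid B\otimes\F^t)$, where $\one_t$ is the line of constant vectors in $\F^t$. For $2\leq t\leq p$, choose one cell with $x=1$ and $t-1$ cells with $x=0$. Let $\Theta$ be the space of functions that vanish on these $t$ cells. Modulo $\Theta$, the space $\Phi_x$ is spanned by the indicator of the first cell and the indicator of the other $t-1$ cells. By (R1)--(R3),
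\begin{align*}
r([\Phi_x]\mid[\Phi_0])\geq r([\Phi_x+\Theta]\mid[\Phi_0+\Theta])=\sigma_1+\sigma_{t-1}-\sigma_t .
\end{align*}
Summing over $t=2,\dots,p$ gives
\begin{align*}
(p-1)\,r([\Phi_x]\mid[\Phi_0])\geq p\sigma_1-\sigma_p=\chi(A|B)\geq(\kappa-\zeta)\rho .
\end{align*}
Together with \eqref{eq:upper}, this gives $\kappa(\kappa-\zeta)\leq(p-1)(3pC'+p^2)\zeta$. Letting $\zeta\to0$ shows that $\kappa=0$.
\end{IEEEproof}

\subsection{Two Entropy Inequalities}

For independent $X,Y$ and any subspace $U$, the chain rule through $(X+Y)/U$ gives $H(X+Y)\geq H(Y/U)+H(X\mid X/U)$. We use this in two equivalent forms:
\begin{align}
s(X,Y)&\leq H(X/U)+H(Y\mid Y/U),\label{eq:sa}\\
D(X+Y)&\leq D(X;U)+D(Y/U).\label{eq:sb}
\end{align}

The entropic Balog--Szemer\'edi--Gowers lemma (\cite{Tao}, in the form of~\cite[Lemma~A.2]{GGMT1}) states that for jointly distributed $X,Y$ in an abelian group, and $Z=X+Y$,
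\begin{align*}
\Ex_z\,d[(X|Z=z);(Y|Z=z)]\leq3I(X;Y)+2H(Z)-H(X)-H(Y).
\end{align*}
The right side equals $I(X;Y)+I(X;Z)+I(Y;Z)$, because any two of $X,Y,Z$ determine the third. Suppose that $T_1+T_2+T_3=0$ in a vector space over $\F$, and that $S$ is any further variable. Apply the lemma for each value of $S$, and then apply \eqref{eq:pfr} for each value of $(S,T_3)$. We obtain a subspace $U$, which is a function of $(S,T_3)$, such that
\begin{align}\label{eq:bsg}
H(T_1/U\mid S,T_3)+D(T_1;U\mid S,T_3)\leq C_p\sum_{i<j}I(T_i;T_j\mid S).
\end{align}
Here and below, conditional deficiencies and overlaps are averages over the conditioning variable.

\subsection{From Entropies to Rank Functions}

Let $(X,Q)$ be a pair with $X\in E$. Let $(X_i,Q_i)$, $i=1,\dots,m$, be independent copies, and put $\X=(X_1,\dots,X_m)\in E\otimes\F^m$. In this subsection, all entropies are conditioned on $Q_1,\dots,Q_m$. For a subspace $A\subseteq\F^m$, let $X_A$ be the collection of the variables $\sum_ia_iX_i$, $a\in A$. Let $X_A/V$ be the collection of their images in $E/V$. We treat two cases in parallel:
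\begin{align*}
\text{Case (a):}\quad&r_V(A)=H(X_A/V),&&\mathrm{cost}(V)=\dim V,&&h=H(X|Q);\\
\text{Case (b):}\quad&r_V(A)=D(\X;V\otimes A),&&\mathrm{cost}(V)=\codim V,&&h=D(X|Q).
\end{align*}
In both cases $r_V$ satisfies (R1)--(R3) on the subspaces of $\F^m$. For (R1) in Case (b), note that $D(\X;U)=\dim U+H(\X/U)-H(\X)$ is submodular in $U$, and nondecreasing by \eqref{eq:lip}. The value $r_V(A)$ does not increase when $V$ is enlarged in Case (a), or when $V$ is shrunk in Case (b). It is at most $m_0h$ if $A$ is supported on $m_0$ coordinates.

Given $\theta>0$, choose $V$ to minimize
\begin{align}\label{eq:choose}
\sum_{A\subseteq\F^m}r_V(A)+\theta\,\mathrm{cost}(V),
\end{align}
and write $r=r_V$. Comparison with the subspace of zero cost gives $\mathrm{cost}(V)\leq Lh$, where $L\geq1$ depends only on $p$, $m$ and $\theta$.

\begin{claim}\label{cl:tri}
In both cases, if $m\geq pm_0$, every triangle in $\F^{m_0}$ satisfies
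\begin{align*}
\chi(A_1|A_0)\leq p(C_p+1)\delta+O(\theta h),
\end{align*}
where the implied constant depends only on $p$ and $m_0$.
\end{claim}
\begin{IEEEproof}
Let $a=\dim A_1-\dim A_0\leq m_0$, and note that $\delta\leq3m_0h$. Split a basis of $A_3/A_0$ along the direct sum $A_1/A_0\oplus A_2/A_0$, and lift the two components of each basis vector to $A_1$ and $A_2$. This gives variables $T_1,T_2,T_3\in E^a$, each consisting of $a$ linear forms in the $X_i$, such that
\begin{align}\label{eq:param}
T_1+T_2+T_3=0,\qquad X_{A_i}\text{ is equivalent to }(X_{A_0},T_i).
\end{align}
We use $p$ disjoint blocks of $m_0$ coordinates. A superscript $i$ denotes the copy of a variable on block $i$.

{\bf Case (a):} Replace $X$ by $X/V$ and $E$ by $E/V$. The minimality in \eqref{eq:choose} then says that
\begin{align}\label{eq:sata}
H(X_A\mid X_A/U_0)\leq\theta\dim U_0\qquad\text{for all }A\subseteq\F^m,\ U_0\subseteq E .
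\end{align}
Put $S=X_{A_0}$ and $Y^i=T_1^1+\dots+T_1^{i-1}$. Then $\delta=\sum_{i<j}I(T_i;T_j|S)$, and by \eqref{eq:chi},
\begin{align*}
\chi(A_1|A_0)=\sum_{i=2}^ps(T_1^i,Y^i\mid S^1,\dots,S^p).
\end{align*}
Fix $i$. Conditioning also on $T_3^i$ lowers the $i$-th term by at most $I(T_1;T_3|S)\leq\delta$. Let $U\subseteq E^a$ be given by \eqref{eq:bsg} on block $i$. By \eqref{eq:sa}, the $i$-th term is at most
\begin{align*}
\delta+C_p\delta+H(Y^i\mid Y^i/U,U).
\end{align*}
The subspace $U$ depends only on block $i$, including its variables $Q$. It is therefore independent of the earlier blocks, on which $Y^i$ is defined. For a fixed value of $U$, let $U_0\subseteq E$ be the sum of its $a$ coordinate projections. Then $U\subseteq U_0^a$ and $\dim U_0\leq a\dim U$. By \eqref{eq:sata}, the last term is at most $\theta a\,\Ex\dim U$. Finally,
\begin{align*}
\Ex\dim U\leq D(T_1^i;U\mid S^i,T_3^i)+H(T_1^i)\leq C_p\delta+m_0h=O(h).
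\end{align*}

{\bf Case (b):} Append $X/V$ to $Q$, and translate $X$ into $V$ by a function of the new $Q$. This leaves $r_{U_0}$ unchanged for all $U_0\subseteq V$, so we may assume that $V=E$. The minimality in \eqref{eq:choose} then says that
\begin{align}\label{eq:satb}
r_E(A)-r_{U_0}(A)\leq\theta\codim U_0\qquad\text{for all }A\subseteq\F^m,\ U_0\subseteq E .
\end{align}
Since $\X/(E\otimes A)$ is equivalent to $X_{A^\perp}$, we have
\begin{align}\label{eq:dual}
r(A)=n\dim A-H(\X)+H(X_{A^\perp}).
\end{align}
By independence, this formula may be evaluated on any set of coordinates that contains the support of $A$.

The orthogonal complements in $\F^{m_0}$ form a triangle $(A_*^\perp;A_1^\perp,A_2^\perp,A_3^\perp)$, whose pairwise sums equal $A_0^\perp$. We now take $T_1,T_2,T_3$ as in \eqref{eq:param} for this new triangle, and put $S=X_{A_*^\perp}$. By \eqref{eq:dual}, we again have $\delta=\sum_{i<j}I(T_i;T_j|S)$. Write $T=T_2$ and $R=(S,T_1)$, so that $R$ is equivalent to $X_{A_1^\perp}$ and $(R,T)$ to $X_{A_0^\perp}$. We have
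\begin{align*}
(A_1\otimes\one+A_0\otimes P)^\perp=A_1^\perp\otimes P+A_0^\perp\otimes\one^\perp .
\end{align*}
Hence \eqref{eq:chi}, \eqref{eq:dual} and the chain rule give
\begin{align*}
\chi(A_1|A_0)=D(T^2-T^1,\dots,T^p-T^1\mid R^1,\dots,R^p)=\sum_{i=2}^pD(T^i-T^1\mid R^i,X_{B_i}).
\end{align*}
Here $B_i$ is spanned by the forms that define $R^l$ and $T^l-T^1$ for $l<i$.

Fix $i$. Let $U\subseteq E^a$ be given by \eqref{eq:bsg} on block $i$, with $(T_2,T_3,T_1)$ in place of $(T_1,T_2,T_3)$. Given $(R^i,X_{B_i})$, the variables $T^i$ and $T^1$ are independent. By \eqref{eq:sb}, the $i$-th term is at most
\begin{align*}
C_p\delta+D(T^1/U\mid X_{B_i},U).
\end{align*}
Again $U$ is independent of the earlier blocks. For a fixed value of $U$, let $U_0\subseteq E$ be the largest subspace with $U_0^a\subseteq U$. Then $\codim U_0\leq a\codim U$, and
\begin{align*}
D(T^1/U\mid X_{B_i})&\leq D(T^1/U_0^a\mid X_{B_i})\overset{(a)}{\leq}(m-\dim B_i)\codim U_0-H(\X/U_0^m\mid X_{B_i})\\
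&\overset{(b)}{=}r_E(B_i^\perp)-r_{U_0}(B_i^\perp)\overset{(c)}{\leq}\theta a\codim U .
\end{align*}
For step $(a)$, the $a$ forms of $T^1$ are linearly independent modulo $B_i$. Complete them to a basis of $\F^m/B_i$, and note that each added form has entropy at most $\codim U_0$ modulo $U_0$. Step $(b)$ holds because $\X/(U_0\otimes B_i^\perp)$ is equivalent to $(X_{B_i},\X/U_0^m)$, with $B_i^\perp$ taken in $\F^m$. Step $(c)$ is \eqref{eq:satb}. Finally,
\begin{align*}
\Ex\codim U\leq D(T^i\mid R^i)+H(T^i/U\mid R^i)\leq r(A_1|A_0)+C_p\delta=O(h).
\end{align*}
In both cases, summing over $i$ proves the claim.
\end{IEEEproof}

\subsection{Completing the Proof}

Fix one of the two cases and $\eta>0$. We assert that there are $m\geq2$ and $\theta>0$, depending only on $p$ and $\eta$, such that for every $E$ and every $(X,Q)$, any minimizer of \eqref{eq:choose} satisfies
\begin{align}\label{eq:final}
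2r(\mathbf e_1)-r(\mathbf e_1+\mathbf e_2)\leq\eta h .
\end{align}
If not, then for each $i\geq2$ there is a counterexample $r^{(i)}$ with $m=i$ and $\theta=1/i$. Its value $h_i$ of $h$ is positive. There are countably many finite-dimensional subspaces $A\subseteq\F^\infty$, and for each of them $r^{(i)}(A)/h_i$ is defined for large $i$ and is bounded. A subsequence therefore converges pointwise to a rank function $r^*$. By Claim~\ref{cl:tri}, $r^*$ satisfies the hypothesis of Claim~\ref{cl:rank} with $C'=p(C_p+1)$. But $2r^*(\mathbf e_1)-r^*(\mathbf e_1+\mathbf e_2)\geq\eta$, which contradicts that claim. This proves \eqref{eq:final}, with $\mathrm{cost}(V)\leq L(p,\eta)h$.

In Case (a), the left side of \eqref{eq:final} is $s(X_1/V,X_2/V\mid Q_1,Q_2)$. In Case (b), by \eqref{eq:dual}, it is
\begin{align*}
\dim V-H(X_1-X_2\mid X_1/V,X_2/V,Q_1,Q_2)\geq D(X_1-X_2;V\mid Q_1,Q_2).
\end{align*}
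Now let $X,Y$ be as in Claim~\ref{cl:two}, and let $Q$ be a fair coin. Apply \eqref{eq:final} to the variable that is distributed as $X$ when $Q=0$, and as $Y$ in Case (a) or $-Y$ in Case (b) when $Q=1$. Its value of $h$ is half of the one in Claim~\ref{cl:two}. The event $Q_1\neq Q_2$ has probability $1/2$. On this event the overlap is $s(X/V,Y/V)$ in Case (a), and the deficiency is $D(X+Y;V)$ in Case (b). The event $Q_1=Q_2$ contributes a nonnegative amount. Both parts of Claim~\ref{cl:two} follow, with the larger of the two constants $L$.

\end{document}
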